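# A Large Deviations Principle for Dirichlet Posteriors with Missing Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider iid observations in a product of compact metric spaces, with a Dirichlet process prior on their law, and suppose that only a prescribed set of coordinates of each observation is recorded. We assume that the base measure has a continuous positive density with respect to a product of non-atomic measures of full support, and that the recorded values contain no ties. We prove a large deviation principle for the posteriors. The rate function depends on the base measure, and involves the optimal fractional colourings of the patterns of recorded coordinates. We deduce that the recorded marginals are estimated consistently, for every true law with non-atomic coordinates, exactly when the patterns are pairwise disjoint and equally frequent. In that case, with $k\ge2$ samples of nearly equal size $m$, the posterior of a marginal is displaced from the empirical distribution on the scale $m^{-1/k}$, and we compute the limiting displacement.

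## 1 Introduction

Probability measures $P_n$ on a compact metric space obey the *large deviation principle* (LDP) with lower semicontinuous rate function $I\ge0$ if, for closed $K$ and open $V$,

$$\limsup_n\frac1n\log P_n(K)\le-\inf_K I,\qquad \liminf_n\frac1n\log P_n(V)\ge-\inf_V I .$$

For finite measures, put $H(\gamma|R)=\int\log(d\gamma/dR)\,d\gamma$ if $\gamma\ll R$, and $H(\gamma|R)=\infty$ otherwise. Spaces of measures carry the weak topology, in which $H$ is jointly lower semicontinuous.

Sanov's theorem assigns the rate function $H(\cdot|\mu)$ to the empirical distribution of a sample from $\mu$. Ganesh and O'Connell found its Bayesian counterpart, first on finite sets [9] and then for Dirichlet process priors on a compact metric space [10]. If the empirical distributions converge to $\mu$, the posteriors obey the LDP with rate function $H(\mu|\cdot)$. The base measure of the prior enters only through its support. Subsequent work includes unconditional LDPs [7] and finite-sample bounds [16], again for fully observed data.

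We ask what becomes of this theorem when the observations are vectors with some coordinates missing. Suppose that a fraction $p_S$ of them are seen only in the set of coordinates $S$, called their *pattern*, and write $\mu_S$ for the corresponding marginal of $\mu$. On a finite space with a prior of full support, the Laplace argument of [9] gives the rate function

$$\nu\mapsto\sum_S p_S\,H(\mu_S|\nu_S). \tag{1}$$

Since [10] proceeds by refining finite partitions, one might expect (1) to hold for the Dirichlet process too.

It does not. Under the regularity assumptions of Section 2, and for data without ties, the posterior glues observations with disjoint patterns into common atoms. It first makes the number of atoms as small as possible, which is a fractional colouring problem at speed $n\log n$. It then chooses among the optimal gluings at speed $n$. Theorem 1 gives the resulting rate function, which contains relative entropies in both the Sanov order and the reverse order.

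Theorem 2 determines which families of patterns give consistency for the recorded marginals. The only ones are $k$ disjoint patterns with equal frequencies. Examples are a balanced trial with a Dirichlet prior on the joint law of the $k$ potential outcomes, and a balanced $k$-sample problem under the common-weights dependent Dirichlet process [13], without a smoothing kernel. Theorem 3 shows that even then, for $k\ge2$ samples of nearly equal size $m$, the posterior is displaced on the scale $m^{-1/k}$.

That incomplete data can make a Dirichlet posterior inconsistent is known from Pruitt's example with bivariate censoring; see [11]. The partition formula from which we start is classical [1, 2]. For two samples of equal size, the posterior restricted to perfect matchings is a Gibbs measure on permutations. Large deviations for such permutations follow from [15, 18], and their convergence to the Schrödinger bridge is studied in [6, 12]. Our counting argument extends the one used for permutations to blocks of several competing types. The proof of Theorem 3 uses the switching method of combinatorial enumeration [14].

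## 2 The LDP

Let $\Omega=\Omega_1\times\dots\times\Omega_d$ be a product of compact metric spaces. Let $\lambda_j$ be a non-atomic probability measure on $\Omega_j$ with full support, and put $\lambda=\bigotimes_j\lambda_j$. The prior is the Dirichlet process $\mathcal D(\alpha)$ of Ferguson [8], with

$$\alpha(dz)=a(z)\,\lambda(dz),\qquad a \text{ continuous and strictly positive.}$$

A subscript $S\subseteq\{1,\dots,d\}$ denotes projection onto the coordinates in $S$.

Fix a family $\mathcal S$ of non-empty subsets of $\{1,\dots,d\}$. Given $\nu\sim\mathcal D(\alpha)$, the points $X_1,\dots,X_n$ are iid with law $\nu$. We record only $x_i=(X_i)_{S_i}$, where the patterns $S_i\in\mathcal S$ are prescribed. Let $n_S$ be the number of observations with pattern $S$. The data may form a triangular array, and we assume the following.

**(A)** No value is recorded twice in the same coordinate.

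**(B)** For each $S\in\mathcal S$, we have $\frac1n\sum_{i:S_i=S}\delta_{x_i}\to p_S\mu_S$, where $p_S>0$ and $\mu_S$ is a probability measure on $\Omega_S$.

We first describe the posterior. By [1, 2], the prior law of $(X_1,\dots,X_n)$ is obtained by choosing a partition $\rho$ of $\{1,\dots,n\}$ and a point $z_B\in\Omega$ for each block $B$, with weight proportional to $\prod_B(|B|-1)!\,\alpha(dz_B)$, and setting $X_i=z_B$ for $i\in B$. Call $\rho$ *admissible* if the patterns within each block are pairwise disjoint. As the $\lambda_j$ are non-atomic, (A) holds almost surely on admissible partitions, and fails on all others.

For a block $B$ of an admissible partition, let $\kappa_B$ be the law of the point which equals $x_i$ on $S_i$ for each $i\in B$, and whose other coordinates are independent with laws $\lambda_j$. Bayes' formula gives the posterior law of the *configuration* $(\rho,z)$:

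$$\mathbf P_n(\rho,dz)\ \propto\ \prod_{B\in\rho}(|B|-1)!\;a(z_B)\,\kappa_B(dz_B),\qquad\rho\text{ admissible}. \tag{2}$$

Given the configuration, $\nu$ has law $\mathcal D(\alpha+\sum_B|B|\delta_{z_B})$. We write $\nu_n$ for a draw from the resulting posterior. This is the only version of the posterior that is continuous on the set of data satisfying (A). Probabilities below refer to the posterior, with the data held fixed.

The *type* of a block is the set of patterns occurring in it. The possible types form the collection $\mathcal C$ of non-empty subfamilies of $\mathcal S$ with pairwise disjoint members. A *colouring* is a vector $(q_C)_{C\in\mathcal C}$ of non-negative numbers such that

$$\sum_{C\ni S}q_C=p_S\quad\text{for all }S\in\mathcal S .$$

Let $\chi(p)$ be the least value of $\sum_Cq_C$, and call the colourings that attain it *optimal*. Thus $\chi(p)$ is the weighted fractional chromatic number of the graph in which two patterns are adjacent when they intersect.

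Let $\mathcal X$ be the compact space of families $\gamma=(\gamma_C)_{C\in\mathcal C}$ of non-negative measures on $\Omega$ for which

$$\bar\gamma:=\sum_C|C|\,\gamma_C$$

is a probability measure. Define the compact convex subset

$$\Gamma=\Big\{\gamma\in\mathcal X:\ \sum_{C\ni S}(\gamma_C)_S=p_S\mu_S\ \text{ for all }S,\quad\sum_C\gamma_C(\Omega)=\chi(p)\Big\}.$$

Let $R_C$ be the product of the measures $\mu_S$, $S\in C$, and of the $\lambda_j$ over the coordinates not covered by $C$. Put $w_C=(|C|-1)!\,a$ and

$$F(\gamma)=\sum_C\Big[H(\gamma_C|R_C)-\int\log w_C\,d\gamma_C\Big].$$

If $q$ is an optimal colouring, then $(q_CR_C)_C$ lies in $\Gamma$ and has finite $F$. Since $F$ is lower semicontinuous, and strictly convex where finite, it has a unique minimiser $\gamma^*$ on $\Gamma$.

**Theorem 1** *Under (A) and (B), the posterior distributions satisfy the LDP in $\mathcal M_1(\Omega)$ with rate function*

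$$I(\nu)=\min_{\gamma\in\Gamma}\big\{F(\gamma)-F(\gamma^*)+H(\bar\gamma|\nu)\big\}.$$

*The only zero of $I$ is $\nu^*=\overline{\gamma^*}$.*

**Corollary:** Let the $X_i$ be iid with a law $\mu$ whose coordinate marginals are non-atomic. Let the patterns be independent of the $X_i$, with $n_S/n\to p_S>0$. Then (A) and (B) hold almost surely. Hence, almost surely, the LDP holds and the posterior concentrates at $\nu^*$ exponentially fast.

**Remark:** For complete data, $\Gamma=\{\mu\}$ and $I=H(\mu|\cdot)$, as in [10]. For a different example, take $d=5$, let $a$ be constant, and let the patterns be the five cyclically adjacent pairs, equally frequent. The unique optimal colouring gives mass $1/10$ to each of the five types of size two. By Jensen's inequality, with indices modulo 5,

$$\nu^*=\frac15\sum_{j}\mu_{\{j,j+1\}}\otimes\mu_{\{j+2,j+3\}}\otimes\lambda_{j+4}.$$

The $j$th marginal of the posterior therefore converges to $\frac45\mu_j+\frac15\lambda_j$.

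The proof uses three lemmas, which are established in the appendix. Write $p^n_S=n_S/n$, and define a random element $\gamma^n$ of $\mathcal X$ by

$$\gamma^n_C=\frac1n\sum_{B\text{ of type }C}\delta_{z_B}.$$

**Lemma 1** *We have $\chi(p^n)\to\chi(p)$. For each optimal colouring $q$, there are non-negative integers $\ell^n_C$ such that*

$$\sum_{C\ni S}\ell_C^n=n_S,\qquad \ell^n_C/n\to q_C,\qquad\sum_C\ell^n_C\le n\chi(p^n)+O(1).$$

**Lemma 2** *The laws of $\gamma^n$ satisfy the LDP in $\mathcal X$, with rate function $F-F(\gamma^*)$ on $\Gamma$ and $\infty$ elsewhere.*

The next lemma is the theorem of [10], in the form for triangular arrays that we need.

**Lemma 3** *If $G_n\to G$ in $\mathcal M_1(\Omega)$, then $\mathcal D(\alpha+nG_n)$ satisfies the LDP with rate function $H(G|\cdot)$.*

**Proof of Theorem 1:** We use the following result on mixtures [4, Theorem 2.3]. Let $U_n$ and $V_n$ take values in compact metric spaces, and let $U_n$ satisfy the LDP with rate function $I_1$. Suppose that, whenever $u_n\to u$, the conditional laws of $V_n$ given $U_n=u_n$ satisfy the LDP with rate function $I_2(u,\cdot)$, where $I_2$ is jointly lower semicontinuous. Then $V_n$ satisfies the LDP with rate function $\min_u\{I_1(u)+I_2(u,\cdot)\}$.

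Take $U_n=\gamma^n$ and $V_n=\nu_n$. Given $\gamma^n=\gamma$, the law of $\nu_n$ is $\mathcal D(\alpha+n\bar\gamma)$, so Lemmas 2 and 3 supply the hypotheses. Finally, $I(\nu)=0$ holds exactly when the minimum is attained at $\gamma^*$ and $H(\overline{\gamma^*}|\nu)=0$. ∎

## 3 Consistency

For $\mu\in\mathcal M_1(\Omega)$, let $\nu^*$ be defined from the marginals of $\mu$ as above. In the setting of the corollary, the posterior is consistent for the recorded marginals precisely when $\nu^*_S=\mu_S$ for all $S\in\mathcal S$.

**Theorem 2** *If the patterns are pairwise disjoint and the $p_S$ are all equal, then $\nu^*_S=\mu_S$ for every $\mu$ and every $S\in\mathcal S$. In all other cases there is a non-empty open set of laws $\mu$, for each of which $\nu_S^*\ne\mu_S$ for some $S\in\mathcal S$.*

This open set contains laws with continuous positive densities with respect to $\lambda$, because such laws are dense.

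**Proof of Theorem 2:** Suppose that there are $k$ disjoint patterns, each of frequency $1/k$. Any colouring has $\sum_Cq_C\ge p_S=1/k$, with equality only if every type of positive mass contains $S$. So the unique optimal colouring charges only the type $\mathcal S$. Hence $\bar\gamma=k\gamma_{\mathcal S}$ has marginals $\mu_S$ for every $\gamma\in\Gamma$.

For the converse, note that $\Omega_j$ is uncountable and so contains a copy of $\{0,1\}^{\mathbb N}$. This copy splits into uncountably many disjoint copies, one of which is $\lambda_j$-null. Choose continuous injections $\phi_j:\{0,1\}^{\mathbb N}\to\Omega_j$ with $\lambda_j$-null images. Let $\mu$ be the law of $(\phi_1(\omega),\dots,\phi_d(\omega))$, where $\omega$ is a sequence of fair coin tosses.

Suppose that $\mu$ is a limit of laws $\mu^t$ at which all the recorded marginals of $\nu^*$ are correct. We show that the patterns must be disjoint and equally frequent.

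Let $\gamma^t$ and $R^t_C$ be the minimisers and reference measures for $\mu^t$. Comparison with $(q_CR_C^t)_C$, for an optimal colouring $q$, bounds each $H(\gamma_C^t|R_C^t)$ uniformly in $t$. By lower semicontinuity, a limit point $\gamma$ of $\gamma^t$ satisfies

$$\gamma\in\Gamma,\qquad\gamma_C\ll R_C\ \text{ for all }C,\qquad\bar\gamma_T=\mu_T\ \text{ for all }T\in\mathcal S .$$

Fix $T\in\mathcal S$, and let $\Delta$ be the set of $z$ for which $z_T=(\phi_j(\omega))_{j\in T}$ for some $\omega$. Then $\bar\gamma(\Delta)=1$. Suppose that no member of a type $C$ contains $T$. Then either some coordinate of $T$ is not covered by $C$, or $T$ meets two members of $C$. In the first case $R_C(\Delta)=0$, because the image of $\phi_j$ is null. In the second case, two coordinates in $T$ are independent and non-atomic under $R_C$, while on $\Delta$ they determine each other, so again $R_C(\Delta)=0$. Either way $\gamma_C=0$.

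Thus, if $\gamma_C\neq0$, every pattern is contained in a member of $C$. Suppose that such a $C$ omits a pattern $T$, so that $T\subsetneq S$ for some $S\in C$. Since $p_T>0$, some type $C'\ni T$ has $\gamma_{C'}\ne0$. Then $C'$ also has a member containing $S$, and this member meets $T$, which is impossible. So $C=\mathcal S$. The patterns are therefore disjoint, and $p_S=\gamma_{\mathcal S}(\Omega)$ for each $S$. ∎

We now examine the consistent case with $k\ge2$ patterns. After merging the coordinates within each pattern and integrating out those never recorded, we may take $d=k$ and $\mathcal S=\{\{1\},\dots,\{k\}\}$. The data are then $k$ samples, with sizes $n_i$ and empirical distributions $L_i\to\mu_i$.

Because $a$ is bounded above and below, there are functions $f_i$, also bounded above and below by positive constants, such that

$$\eta^*(dz)=a(z)\prod_{i}f_i(z_i)\,\mu_i(dz_i)$$

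has marginals $\mu_1,\dots,\mu_k$; see [3]. This is the multi-marginal Schrödinger bridge. The marginal conditions say that

$$\frac1{f_i(z_i)}=\int a(z)\prod_{l\ne i}f_l(z_l)\,\mu_l(dz_l)$$

for $\mu_i$-almost every $z_i$. We use this formula to define $f_i$ everywhere, as a continuous function.

The elements of $\Gamma$ correspond to couplings $\eta$ of the $\mu_i$, through $\gamma_{\mathcal S}=\eta/k$. On them, $F$ differs from $k^{-1}H(\eta|\eta^*)$ by a constant. Hence $\nu^*=\eta^*$ and

$$I(\nu)=\min_{\eta}\Big\{\frac1kH(\eta|\eta^*)+H(\eta|\nu)\Big\}.$$

By the contraction principle, the $i$th marginal of $\nu_n$ has rate function $H(\mu_i|\cdot)$. Indeed, $I(\nu)\ge H(\mu_i|\nu_i)$, with equality when $\nu$ has the same conditional law as $\eta^*$ given $z_i$. This is $k$ times the rate predicted by (1). The posterior behaves as though all $n$ observations had come from the $i$th sample.

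To describe its centring, define constants $c_i$ and $\tau$, and probability measures $\beta_i$ on $\Omega$, by

$$c_i=\int\frac{d\lambda_i}{f_i},\qquad\tau=\frac{\big((k-1)!\,c_1\cdots c_k\big)^{1/k}}{k-1},\qquad\beta_i(dz)=\frac{a(z)}{c_i}\,\lambda_i(dz_i)\prod_{l\ne i}f_l(z_l)\,\mu_l(dz_l).$$

We abbreviate $\int g\,d\beta$ to $\beta(g)$, and regard functions on $\Omega_i$ as functions on $\Omega$.

**Theorem 3** *In this setting, assume (A) and (B). Put $m=\max_ln_l$, and suppose that $m-\min_ln_l=o(m^{1-1/k})$. For a continuous function $g$ on $\Omega_i$, let*

$$b_i(g)=\tau\Big(\beta_i(g)-\frac1k\sum_{l=1}^k\beta_l(g)\Big).$$

*Then, in distribution,*

$$m^{1/k}\big(\nu_n(g)-L_i(g)\big)\ \longrightarrow\ \begin{cases}N\big(b_i(g),\ \tfrac12\operatorname{Var}_{\mu_i}g\big),&k=2,\\[2pt] b_i(g),&k\ge3.\end{cases}$$

**Remark:** If $a$ is constant, then

$$b_i(g)=\frac{((k-1)!\,a)^{1/k}}{k}\big(\lambda_i(g)-\mu_i(g)\big).$$

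For $k\ge3$, the condition on the sample sizes holds almost surely under uniform random allocation. For iid data with non-atomic coordinates, $L_i(g)-\mu_i(g)$ is then $o(m^{-1/k})$ almost surely. So, whenever $b_i(g)\ne0$, the posterior error is of exact order $m^{-1/k}$, and an equal-tailed credible interval of any fixed level eventually misses $\mu_i(g)$.

The displacement comes from the blocks that remain incomplete. Call a block *full* if it has $k$ members, *$i$-deficient* if it lacks only a member from sample $i$, and *small* if it has at most $k-2$ members. Let $\xi_i$ be the sum of $\delta_{z_B}$ over the $i$-deficient blocks, let $N'$ be the number of small blocks, and put $r=m^{1-1/k}$. The following lemma is also proved in the appendix.

**Lemma 4** *Under the hypotheses of Theorem 3, $N'/r\to0$ and $\xi_i(g)/r\to\tau\beta_i(g)$ in probability, for every $i$ and every continuous $g$ on $\Omega$.*

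**Proof of Theorem 3:** Put $G_n=\overline{\gamma^n}$. Since $g$ depends only on $z_i$, the sum of $g(z_B)$ over the blocks that meet sample $i$ is $n_iL_i(g)$. Therefore

$$nG_n(g)-kn_iL_i(g)=(k-1)\xi_i(g)-\sum_{l\ne i}\xi_l(g)+O(N').$$

We have $n-kn_i=o(r)$ and $n\sim km$. So Lemma 4 gives $m^{1/k}(G_n(g)-L_i(g))\to b_i(g)$ in probability.

Given the configuration, $\nu_n$ has the law of $Y/Y(\Omega)$, where $Y$ is a gamma random measure with shape $\alpha+nG_n$. With $h=g-G_n(g)$,

$$\log E\exp\big(tn^{-1/2}Y(h)\big)=-\int\log(1-tn^{-1/2}h)\,d(\alpha+nG_n)=\frac{t^2}2G_n(h^2)+O(n^{-1/2}).$$

Now $Y(\Omega)/n\to1$ and, by Lemma 2, $G_n(h^2)\to\operatorname{Var}_{\mu_i}g$ in probability. Hence $\sqrt n\,(\nu_n(g)-G_n(g))$ converges in distribution to $N(0,\operatorname{Var}_{\mu_i}g)$. For $k\ge3$ this term is negligible on the scale $m^{-1/k}$. For $k=2$ it gives the stated variance, since $n\sim2m$. ∎

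## 4 Conclusion

With complete data, the base measure of a Dirichlet prior disappears from the rate function. With missing coordinates and no ties, it returns as the reference measure in a Sanov term, and the posterior concentrates on a single joint law whether or not the data identify one. The cause is that distinct observations with disjoint patterns can share an atom.

We have not treated data with ties. There the factor $(|B|-1)!$ can be exponentially sensitive to which repeated values are glued together, so further terms should appear in the rate function. Our results also make no claim about Dirichlet mixtures with a smoothing kernel, for which (2) does not apply.

## A Proofs

Give $\Omega$ the maximum metric. Give spaces of measures the bounded Lipschitz metric, summed over $C$ in the case of $\mathcal X$. For a partition of $\Omega$ into cells $A$ of diameter at most $\epsilon$,

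$$\operatorname{dist}(\gamma,\gamma')\le\epsilon+\sum_{C,A}|\gamma_C(A)-\gamma'_C(A)|,\qquad\gamma,\gamma'\in\mathcal X, \tag{3}$$

and the same bound holds for probability measures.

A compact metric space has a finite partition into cells of diameter at most $\epsilon$, with non-empty interiors, and with boundaries that are null for finitely many given measures. To construct one, take a maximal $\epsilon/4$-separated set. Around each of its points draw a small ball of radius less than $\epsilon/8$ and a large ball of radius between $\epsilon/4$ and $\epsilon/2$, both with null boundaries. Assign each small ball to its centre, and each remaining point to the first centre whose large ball contains it. We call such a partition *fine*.

**Proof of Lemma 1:** Consider two linear programmes with the same constraint matrix and objective, both having finite optima. By [17, Theorem 10.5], each optimal solution of one lies within a fixed multiple of the distance between their right-hand sides from an optimal solution of the other.

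So there are optimal colourings $q^n$ for $p^n$ with $q^n\to q$. In particular $\chi(p^n)\to\chi(p)$. Round each $nq^n_C$ down to an integer, and then restore the constraints by increasing the entries of the types $\{S\}$. The total increase is at most $|\mathcal S||\mathcal C|$. ∎

**Proof of Lemma 2:** Let $M_n$ be the measure $\prod_B\kappa_B(dz_B)$ on admissible configurations. Define $F_0(\gamma)=\sum_CH(\gamma_C|R_C)$ on $\Gamma$, and $F_0=\infty$ elsewhere. Put

$$s_n=\sum_S(n_S\log n_S-n_S)-n\chi(p^n)(\log n-1).$$

We shall show that the measures $e^{-s_n}M_n(\gamma^n\in\cdot)$ satisfy the large deviation upper and lower bounds with the function $F_0$. This suffices. Indeed, (2) has density proportional to $\exp(n\sum_C\int\log w_C\,d\gamma^n_C)$ with respect to $M_n$, and the exponent is $n$ times a bounded continuous function of $\gamma^n$. The lemma then follows from Varadhan's lemma [5, Theorem 4.3.1] after normalising.

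*Counting.* Take fine partitions of the $\Omega_j$, with boundaries null for the coordinate marginals of all the $\mu_S$. Write $A$ for a product cell of $\Omega$, and $D$ for a product cell of $\Omega_S$. Let $n_{S,D}$ be the number of observations of pattern $S$ lying in $D$. By (B), $n_{S,D}/n\to p_S\mu_S(D)$. Let $\lambda_{C,A}>0$ be the product of the $\lambda_j(A_j)$ over the coordinates not covered by $C$.

For an array $u=(u_{C,A})$, write

$$u_{S,D}=\sum_{C\ni S}\ \sum_{A:A_S=D}u_{C,A},\qquad u_S=\sum_Du_{S,D},\qquad|u|=\sum_{C,A}u_{C,A}.$$

The *array of a configuration* is $\ell=(n\gamma^n_C(A))$. It satisfies $\ell_{S,D}=n_{S,D}$, and hence $|\ell|\ge n\chi(p^n)$. For any non-negative integer array with $\ell_{S,D}=n_{S,D}$, the configurations with that array have mass

$$M_n(\ell)=\prod_{S,D}n_{S,D}!\ \prod_{C,A}\frac{\lambda_{C,A}^{\ell_{C,A}}}{\ell_{C,A}!}.$$

To see this, order the blocks within each class $(C,A)$. The observations in class $(S,D)$ can be assigned to their $n_{S,D}$ places in $n_{S,D}!$ ways. Then divide by the number of orderings, and integrate over the unrecorded coordinates.

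By Stirling's formula, uniformly in $\ell$,

$$\log M_n(\ell)=s_n-\big(|\ell|-n\chi(p^n)\big)(\log n-1)-n\mathcal E(\ell/n)+O(\log n), \tag{4}$$

where

$$\mathcal E(u)=\sum_{C,A}u_{C,A}\log\frac{u_{C,A}}{\lambda_{C,A}}-\sum_{S,D}u_{S,D}\log\frac{u_{S,D}}{u_S}.$$

This function is continuous and bounded on non-negative arrays with $|u|\le1$. If $u_{S,D}=p_S\mu_S(D)$ for all $S$ and $D$, then $u_{C,A}>0$ implies $R_C(A)>0$, and

$$\mathcal E(u)=\sum_{C,A}u_{C,A}\log\frac{u_{C,A}}{R_C(A)}. \tag{5}$$

*Upper bound.* Let $K\subseteq\mathcal X$ be closed. There are only polynomially many arrays. So it is enough to bound $M_n(\ell^n)$ along subsequences on which $\ell^n$ is the array of a configuration with $\gamma^n\in K$, and $\ell^n/n$ converges to some $u$.

If $|u|>\chi(p)$, then (4) gives $n^{-1}(\log M_n(\ell^n)-s_n)\to-\infty$. Otherwise $|u|=\chi(p)$, and the upper limit is at most $-\mathcal E(u)$. In that case put

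$$\gamma^u_C=\sum_Au_{C,A}\,R_C(\cdot\,|A).$$

Since $u_{S,D}=p_S\mu_S(D)$, we have $\gamma^u\in\Gamma$. By (5), $F_0(\gamma^u)=\mathcal E(u)$, and by (3), $\operatorname{dist}(\gamma^u,K)\le\epsilon$. Therefore

$$\limsup_n\frac1n\big(\log M_n(\gamma^n\in K)-s_n\big)\le-\inf\{F_0(\gamma):\operatorname{dist}(\gamma,K)\le\epsilon\}.$$

As $\epsilon\downarrow0$, the right side tends to $-\inf_KF_0$, by compactness and lower semicontinuity.

*Lower bound.* Fix $\gamma\in\Gamma$ and put $u_{C,A}=\gamma_C(A)$. Apply Lemma 1 to the optimal colouring $q_C=\gamma_C(\Omega)$, obtaining integers $\ell^n_C$. If $\delta_n\to0$ slowly enough, the integers $\ell'_{C,A}=\lfloor(1-\delta_n)nu_{C,A}\rfloor$ satisfy

$$\ell'_{S,D}\le n_{S,D},\qquad\sum_A\ell'_{C,A}\le\ell_C^n$$

for large $n$. We can therefore form $\ell'_{C,A}$ blocks in each class $(C,A)$. The number of unused observations of pattern $S$ is $\sum_{C\ni S}(\ell^n_C-\sum_A\ell'_{C,A})$. So they can be arranged into $o(n)$ further blocks in such a way that there are $\ell^n_C$ blocks of type $C$ in all. Place the unrecorded coordinates of these further blocks in arbitrary cells.

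The resulting array $\ell^n$ satisfies $\ell^n/n\to u$ and $|\ell^n|\le n\chi(p^n)+O(1)$. By (3), for large $n$, every configuration with this array has $\operatorname{dist}(\gamma^n,\gamma)<2\epsilon$. By (4), (5) and Jensen's inequality,

$$\liminf_n\frac1n\big(\log M_n(\operatorname{dist}(\gamma^n,\gamma)<2\epsilon)-s_n\big)\ge-\mathcal E(u)\ge-F_0(\gamma).$$

Since $\epsilon$ is arbitrary, this proves the lower bound. ∎

**Proof of Lemma 3:** Take a fine partition of $\Omega$ with $G$-null boundaries. Under $\mathcal D(\alpha+nG_n)$, the vector $y$ of cell masses has density proportional to $\prod_Ay_A^{nG_n(A)}$ with respect to the Dirichlet distribution with parameters $\alpha(A)>0$. The latter has full support, and $G_n(A)\to G(A)$. Laplace's method, as in [9], gives the LDP for $y$ with rate function

$$\psi(y)=\sum_AG(A)\log\frac{G(A)}{y_A}.$$

(For the upper bound, discard the factors with $G(A)=0$. For the lower bound, approximate $y$ by strictly positive vectors.)

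If $y$ is the vector of cell masses of $\nu$, then $\psi(y)\le H(G|\nu)$ by Jensen's inequality. With (3), this gives the lower bound for the ball of radius $2\epsilon$ about $\nu$.

For the upper bound, put $\nu^y=\sum_Ay_AG(\cdot|A)$, using any probability measure on $A$ when $G(A)=0$. Then $H(G|\nu^y)=\psi(y)$. If $y$ lies in the closure of the set of cell vectors of a closed set $K$, then $\operatorname{dist}(\nu^y,K)\le\epsilon$. Let $\epsilon\downarrow0$, as in the proof of Lemma 2. ∎

**Proof of Lemma 4:** View a block as a row of $k$ slots. Slot $i$ holds either an observation from sample $i$ or a *filler*, whose reference law in (2) is $\lambda_i$. Let the number of blocks be $m+J$, so that $J\ge0$. Put $e_i=m-n_i$ and $e=\max_ie_i=o(r)$. Exactly $J+e_i$ blocks have a filler in slot $i$.

Write $\pi_j=\mathbf P_n(J=j)$, and let $E_j$ denote expectation given $J=j$. Let $N$ be the number of full blocks, let $\xi$ be the sum of $\delta_{z_B}$ over them, and put $N_i=\xi_i(\Omega)$. The letters $c,c'$ denote positive constants that depend only on $a$ and $k$.

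Fix a small $\epsilon>0$, and consider $J=j\le\epsilon m$ with $n$ large. At most $k(j+e)$ blocks are not full. Thus

$$m/2\le N\le m,\qquad j+e_i-N'\le N_i\le j+e_i. \tag{6}$$

*Step 1: small blocks are rare.* Choose a small block, a slot $i$ in which it has a filler, and a full block. Exchange the contents of slot $i$ between the two blocks. Afterwards neither block is full, and $J$ is unchanged. The operation is injective on configurations with the two blocks and the slot marked. It preserves $M_n$, and changes the density in (2) by a bounded factor. Hence $E_j[N'N]\le c(j+e)^2$, and by (6),

$$E_jN'\le c'(j+e)^2/m. \tag{7}$$

*Step 2: an exact identity.* Choose blocks $B_1,\dots,B_k$, with $B_i$ being $i$-deficient. Discard their fillers, and use the $k-1$ observations in $B_k$ to complete $B_1,\dots,B_{k-1}$. This lowers $J$ by one and leaves an ordered list of $k-1$ distinct full blocks. It is a bijection between partitions marked in these two ways. Its inverse removes the $i$th observation from the $i$th listed block, for each $i<k$, and collects the removed observations into a new block.

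For $y^1,\dots,y^{k-1},v\in\Omega$ and $i<k$, let $z^i$ be $y^i$ with its $i$th coordinate replaced by $v_i$. Let $z^k=(y^1_1,\dots,y^{k-1}_{k-1},v_k)$. For a continuous function $\Phi$ on $\Omega^k$, define the continuous function

$$T\Phi(y^1,\dots,y^{k-1})=\frac{(k-2)!^{\,k}}{(k-1)!^{\,k-1}}\int\Phi(z^1,\dots,z^k)\,\frac{\prod_{i\le k}a(z^i)}{\prod_{i<k}a(y^i)}\,\lambda(dv).$$

Apply the bijection to $h$ disjoint groups of blocks, where $h=1$ or $2$, and compare the weights in (2). For $j\ge h$, we obtain

$$\pi_j\,E_j\sum\prod_{t=1}^h\Phi(z^{t,1},\dots,z^{t,k})=\pi_{j-h}\,E_{j-h}\sum\prod_{t=1}^hT\Phi(y^{t,1},\dots,y^{t,k-1}). \tag{8}$$

On the left, the sum is over ordered choices of $hk$ distinct blocks, where block $(t,i)$ is $i$-deficient and is located at $z^{t,i}$. On the right, it is over ordered choices of $h(k-1)$ distinct full blocks, located at the $y^{t,i}$.

Integrating $T\Phi$ against $(\eta^*)^{\otimes(k-1)}$ cancels the factors $a(y^i)$. The coordinates of the $y^i$ are exactly the coordinates $z^i_l$ with $l\ne i$, rearranged, and each keeps its weight $f_l\,\mu_l$. Consequently

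$$\int T\Phi\,d(\eta^*)^{\otimes(k-1)}=\tau^k\int\Phi\,d(\beta_1\otimes\dots\otimes\beta_k). \tag{9}$$

*Step 3: $J$ is of order $r$.* Take $h=1$ and $\Phi=1$ in (8). The left side is $\pi_jE_j\prod_iN_i$. By (6), the right side lies between two constant multiples of $\pi_{j-1}m^{k-1}=\pi_{j-1}r^k$.

We always have $\prod_iN_i\le(j+e)^k$. If $j\ge e$ and $\epsilon$ is small enough, then (7) shows that $N'\le j/2$ with conditional probability at least $1/2$, so that $E_j\prod_iN_i\ge\frac12(j/2)^k$. Thus, for $1\le j\le\epsilon m$,

$$\frac{\pi_j}{\pi_{j-1}}\ge c\Big(\frac r{j+e}\Big)^k,\qquad\text{and}\qquad\frac{\pi_j}{\pi_{j-1}}\le c'\Big(\frac rj\Big)^k\ \text{ if }j\ge e. \tag{10}$$

By Lemma 2, $\gamma^n$ lies outside any given neighbourhood of $\gamma^*$ with probability exponentially small in $n$. In particular $\mathbf P_n(J>\epsilon m)\to0$.

Choose a large constant $\Lambda$, with $1/\Lambda<\tau<\Lambda$, such that the ratio in (10) is at least $2$ for $j\le r/\Lambda$ and at most $1/2$ for $\Lambda r\le j\le\epsilon m$. Then $J$ lies in

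$$W=[\,r/(2\Lambda),\ 2\Lambda r\,]$$

with probability tending to one.

On $[r/(3\Lambda),2\Lambda r]$ the ratios in (10) are bounded away from zero and infinity, and some $j\in W$ has $\pi_j\ge1/(4\Lambda r)$. Hence $\pi_j\ge e^{-O(r)}=e^{-o(n)}$ throughout this interval. The exponential concentration from Lemma 2 therefore survives conditioning. That is, given $J=j$, we have $\xi/m\to\eta^*$ in probability, uniformly over $j$ in this interval.

*Step 4: the limit.* All estimates in this step are uniform over $j\in W$. By Step 3 and (9), and because $\xi(\Omega)\le m$, the right side of (8) equals

$$\pi_{j-h}\,(\tau r)^{hk}\Big[\Big(\int\Phi\,d(\beta_1\otimes\dots\otimes\beta_k)\Big)^h+o(1)\Big].$$

By (7), $E_jN'=O(r^2/m)=o(r)$. By (6), the ratios $N_i/j$ are therefore bounded, and tend to one in conditional probability. Taking $\Phi=1$ in (8) now gives

$$\frac{\pi_j}{\pi_{j-h}}=(1+o(1))\Big(\frac{\tau r}j\Big)^{hk}. \tag{11}$$

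With $h=1$, this shows that, for each $\delta>0$, the $\pi_j$ increase geometrically in $W$ up to $(1-\delta)\tau r$ and decrease geometrically beyond $(1+\delta)\tau r$. So $J/r\to\tau$ in probability.

Next take $\Phi(z^1,\dots,z^k)=g(z^i)$ in (8), and divide by $\pi_jj^{hk}$, using (11). The terms with repeated blocks, which are absent from (8), contribute only $O(1/j)$. We get

$$E_j\big[(\xi_i(g)/j)^h\big]\to\beta_i(g)^h,\qquad h=1,2 .$$

By Chebyshev's inequality, $\xi_i(g)/J\to\beta_i(g)$ in probability, and hence $\xi_i(g)/r\to\tau\beta_i(g)$. Finally, $N'/r\to0$ in probability, because $E_jN'=o(r)$ uniformly on $W$ and $\mathbf P_n(J\in W)\to1$. ∎
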